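\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Distribution-free filtering and regression inference under independent cellwise and casewise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filters and confidence intervals for data with cellwise outliers usually rest on assumptions about the clean distribution. We ask what can be guaranteed without them. In our model each cell is replaced independently, at an unknown rate, by a value unrelated to its row, and each row is a casewise outlier with probability at most a known $\delta$. For $\delta=0$, we give a filter that bounds the fraction of undetected outliers in finite samples and asymptotically retains as many cells as any such filter. We then give confidence intervals for the coefficients of a bounded-influence regression functional. They are valid for every sample size, every clean distribution with non-collinear covariates, and all cellwise rates. For normal data of fixed dimension and $\delta\to0$, under nondegeneracy conditions, we determine the optimal order of length, logarithmic factors included. On clean data this order is $n^{-1/2}+\delta$ if and only if every variable has squared multiple correlation at least $1/2$ with the others. Above this threshold, and for $\delta=o(n^{-1/2})$, our interval is asymptotically no longer than the Wald interval.
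\end{abstract}

\section{Introduction}

Robust regression works with two contamination mechanisms. In the Tukey--Huber contamination model (THCM), a small fraction of the rows of the data table is arbitrary. In the independent contamination model (ICM) of Alqallaf et al.\ (2009), single cells are replaced at random, and a small rate per cell can spoil most rows. Leung et al.\ (2016) treated both mechanisms with their three-step regression. Its first step is a \emph{consistent filter}, which flags suspicious cells but asymptotically leaves clean data untouched. They proved that the filter is consistent when the tails of the covariates are no heavier than exponential, and they derived confidence intervals at the uncontaminated model. The behaviour under contamination was studied by simulation, which showed that inliers pass the filter and cause bias.

Consistent filters go back to Gervini and Yohai (2002) and were adapted to cellwise outliers by Agostinelli et al.\ (2015) and Leung et al.\ (2017). All of these compare the data with a reference distribution. Recently, Raymaekers and Rousseeuw (2026) obtained a cellwise breakdown result for regression, and Centofanti et al.\ (2026) gave bootstrap intervals with an asymptotic theory and influence functions. Hubert et al.\ (2026) review the area. As far as we know, no existing cellwise filter or interval has a finite-sample guarantee that is uniform over the clean distribution and the contamination.

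Results for THCM suggest that such a guarantee is expensive. Intervals that allow for the maximum bias (Huber, 1968; Adrover et al., 2004) need the contamination rate. When the rate is unknown, an honest interval for a normal mean has length at least of order $(\log n)^{-1/2}$, even on clean data (Luo and Gao, 2024). Polynomial rates are known for mean-shift contamination, again within a normal model (Wang et al., 2026).

We show that ICM behaves differently. An outlying cell ignores its row, so the outlier distribution must be visible whatever values the other cells take. The dependence between the columns therefore bounds the cellwise contamination, with no model for the clean data. This leads to three results.
\begin{enumerate}[(i)]
\item Without casewise outliers, there is a filter with guaranteed sensitivity and asymptotically optimal retention. It is consistent at every distribution at which a filter with this guarantee can be consistent.
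\item The contamination rate of each column has a finite-sample upper confidence bound, valid in any dimension and for any score used to rank the cells. Without casewise outliers and with the ideal score, the bound is optimal at every distribution, up to a factor that depends only on the confidence level.
\item Given a bound $\delta$ on the casewise rate, there are distribution-free regression intervals that need no knowledge of the cellwise rates. Let the data be clean and normal, of fixed dimension, and let $\rho>0$ be the smallest squared multiple correlation of a variable with the others. For $\delta=0$, under a nondegeneracy condition on the cellwise influence function, the optimal length has exact order
\[
n^{-1/2}+n^{-\rho}(\log n)^{\rho-1/2}.
\]
If $\rho>1/2$, protection against all cellwise rates costs nothing asymptotically. We also find the optimal order for any sequence $\delta\to0$.
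\end{enumerate}

Several ingredients come from elsewhere. Bounding a mixture component by the largest minorant is familiar in partial identification (Horowitz and Manski, 1995; Henry et al., 2014) and in novelty detection and label noise (Blanchard et al., 2010; Scott et al., 2013). The mass of that minorant is Doeblin's coefficient (see Makur and Singh, 2024). Donoho (1988) explained why functionals of this kind admit one-sided confidence bounds. Our bound is a conditional rank version of the null-proportion estimates of Storey (2002) and Meinshausen and Rice (2006). For normal data it counts points in corners, in the spirit of Olmstead and Tukey (1947).

Section~\ref{sec:filter} presents the filter and the confidence bound. Section~\ref{sec:ci} constructs the intervals, and Section~\ref{sec:asym} studies their length. Section~\ref{sec:concl} discusses the limits of the results. All proofs are in the supplementary material that follows the references.

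\section{Distribution-free consistent filter}\label{sec:filter}

\subsection{The contamination model}

A clean row $W\in\mathbb R^d$, $d\ge2$, has an arbitrary distribution $P$. Its variables may be continuous, discrete or dummy. With probability $\eps_j\in[0,1]$, cell $j$ is replaced by a draw from a distribution $H_j$. The replacement indicators and the outlying values are independent of each other and of $W$. Call the resulting distribution $\mathcal TP$. We observe independent rows $W_1,\dots,W_n$ from
\begin{equation}\label{eq:model}
Q=(1-\delta')\,\mathcal TP+\delta' G,\qquad 0\le\delta'\le\delta,
\end{equation}
where $G$ is arbitrary. Only $\delta$ is known. A choice of $P$, $(\eps_j,H_j)_{j\le d}$, $\delta'$ and $G$ is a \emph{configuration}, and $Q$ is its \emph{observed law}. We put $e=\sum_j\eps_j$. We write $Q_n$ for the empirical distribution, $\TV$ for the total variation distance, $|h|$ for the mass of a measure $h$, and $h(\varphi)$ for $\int\varphi\,dh$.

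Fix a column $j$ and write a row as $(x,u)$, where $x$ is cell $j$ and the \emph{context} $u$ collects the other cells. Let $Q_j$ and $Q^-$ be the distributions of $x$ and $u$. A measure $h$ on $\mathbb R$ is a \emph{minorant} of $Q$ if
\[
h\otimes Q^-\le Q .
\]
Maxima and increasing limits of minorants are minorants, so there is a largest one, $h^*$. We write $D_j(Q)=|h^*|$, and we call the column \emph{pure} if $D_j(Q)=0$. A column of a nonsingular normal distribution is pure as soon as it is correlated with another column. A dummy variable is pure if its conditional probability comes arbitrarily close to both $0$ and $1$.

If $\delta'=0$, the rows with an outlier in cell $j$ contribute $\eps_jH_j\otimes Q^-$ to $Q$. Hence $\eps_jH_j\le h^*$. Conversely, let $h$ be a minorant and put
\begin{equation}\label{eq:invert}
P'=(Q-h\otimes Q^-)/(1-|h|),
\end{equation}
with $P'=Q$ if $|h|=1$. Contaminating only column $j$ of $P'$, with $\eps_jH_j=h$, gives $Q$. Thus the bound $\eps_jH_j\le h^*$ is sharp.

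\subsection{The filter}

In this subsection $\delta=0$. A filter for column $j$ has \emph{level} $(\lambda,\tau)$ if, in every configuration, the probability that it retains more than $\lambda n$ outlying cells is at most $\tau$. Every replaced cell counts as outlying, including the inliers.

Take finite, nonrandom Borel partitions $\mathcal A$ of $\mathbb R$ and $\mathcal B$ of $\mathbb R^{d-1}$. Let $M$ be the number of boxes $A\times B$, and let $\eta=\{\log(7M/\tau)/(2n)\}^{1/2}$. If $\lambda<\eta$, flag every cell. Otherwise proceed as follows.
\begin{enumerate}[leftmargin=*,label=Step \arabic*.]
\item For each $A\in\mathcal A$, compute
\[
\hat h(A)=\min\Big\{1,\ \min_{B\in\mathcal B:\,Q_n^-(B)>\eta}\frac{Q_n(A\times B)+\eta}{Q_n^-(B)-\eta}\Big\}.
\]
\item Choose numbers $\varphi_{AB}\in[0,1]$ that maximize $\sum\varphi_{AB}Q_n(A\times B)$ subject to
\[
\sum\varphi_{AB}\{\hat h(A)Q_n^-(B)+2\eta\}\le\lambda-\eta .
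\]
\item Independently for each row in $A\times B$, retain its cell with probability $\varphi_{AB}$.
\end{enumerate}
Step 2 only requires sorting the boxes. Theorem~\ref{thm:filter} shows that the best possible limiting fraction of retained cells is
\[
\kappa(Q,\lambda)=\sup\{Q(\varphi):0\le\varphi\le1,\ (h^*\otimes Q^-)(\varphi)\le\lambda\}.
\]

\begin{theorem}\label{thm:filter}
Let $\delta=0$ and $\lambda>0$.
\begin{enumerate}[(a)]
\item The filter has level $(\lambda,\tau)$ for every $n$ and all partitions.
\item Suppose that the partitions are nested in $n$ and generate the Borel sets, that $\tau\to0$, and that $M\eta\to0$. Then, for every $Q$, the retained fraction converges to $\kappa(Q,\lambda)$ in probability.
\item Any sequence of filters of level $(\lambda,\tau_n)$ with $\tau_n\to0$ retains a fraction at most $\kappa(Q,\lambda)+o_P(1)$.
\end{enumerate}
\end{theorem}

We have $\kappa(P,\lambda)=1$ exactly when $D_j(P)\le\lambda$. So purity is necessary and sufficient for consistent filtering at every $\lambda>0$. It takes the place of the tail assumption of Leung et al.\ (2016).

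\begin{remark}
If $h^*=\eps_jH_j$, the proof of (c) shows that even a filter that knows the configuration cannot do better. This happens when $P$ is normal and column $j$ is correlated with a column $k$ for which $\eps_k<1$ and $H_k$ has bounded support. Indeed, $Q(x\in A\mid w_k>t)\to\eps_jH_j(A)$ as $t\to\infty$ for every bounded $A$.
\end{remark}

\subsection{A confidence bound for the contamination rate}

Now let $\delta\ge0$. A \emph{score} is a measurable function $a(x,u)$, chosen independently of the sample. It is meant to be small when $x$ is implausible in the context $u$. For each real $x$, let $L_m(x)$ be the set of the $m$ rows with the smallest values of $a(x,u_i)$. Ties are broken by independent uniform variables $V_1,\dots,V_n$. Count the cells that occur in one of their $m$ least plausible contexts:
\[
N(m)=\#\{i: i\in L_m(x_i)\}.
\]
Cellwise outliers alone contribute about $\eps_jm$ to this count. Let $K$ be the smallest integer with $\Pr\{\mathrm{Bin}(n,\delta)>K\}\le\tau$, where $0<\tau<1$. Put
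\[
\ell_k=\log\frac{(k+1)(k+2)}{\tau},\qquad \nu(k)=k+\sqrt{2k\ell_k}+2\ell_k,
\]
and define
\begin{equation}\label{eq:bound}
\hat\eps_j(\delta)=\min\Big\{1,\ \min_{K<m\le n}\frac{\nu(N(m))}{m-K}\Big\}.
\end{equation}
For $\delta\ge1$ we set $\hat\eps_j(\delta)=1$.

The \emph{ideal score} $r(x,u)$ is the density of the absolutely continuous part of $Q$ with respect to $Q_j\otimes Q^-$. We set $r=\infty$ on a null set that carries the singular part. Let $q_s(x)$ be the $s$-quantile of $r(x,U)$ for $U\sim Q^-$, and put
\[
f(s)=Q_j(q_s),\qquad F(s)=\int_0^sf(y)\,dy,\qquad
\omega_j(t)=\min\Big\{1,\ \inf_{0<s<1}\frac{F(s)+t}{s}\Big\}.
\]
As $t\downarrow0$, $\omega_j(t)$ decreases to $f(0+)=D_j(Q)$.

\begin{theorem}\label{thm:bound}
\begin{enumerate}[(a)]
\item For every score, configuration and sample size, $\Pr\{\eps_j\le\hat\eps_j(\delta)\}\ge1-2\tau$.
\item For every $Q$ and $n\ge2$, the ideal score gives $E\hat\eps_j(0)\le C\log(2/\tau)\,\omega_j(1/n)$, with a universal constant $C$.
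\item Let $\tilde\eps$ be any statistic with $\Pr(\eps_j\le\tilde\eps)\ge1-\tau$ in all configurations with $\delta'=0$. Then, under every $Q$,
\[
\Pr\{\tilde\eps\ge\omega_j(1/n)/8\}\ge3/4-\tau .
\]
\end{enumerate}
\end{theorem}

The ideal score depends on $Q$. A poor score makes the bound larger, but it never makes the bound invalid.

\section{Honest regression intervals}\label{sec:ci}

\subsection{The interval}

Let $W=(X^t,Y)^t$, with $p=d-1$ covariates, and let $\tilde X=(1,X^t)^t$. We use a Mallows-type estimating function (see Hampel et al., 1986),
\[
\psi(W;\theta)=v(X)\,\chi(Y-\tilde X^t\theta)\,\tilde X,\qquad\theta\in\mathbb R^d .
\]
The next assumption concerns only the statistician's choice of $\psi$. It is in force from now on.

\begin{assumption}\label{as:psi}
The function $\chi$ is odd, bounded and twice continuously differentiable, with $\chi'>0$ and with $\chi'$ and $\chi''$ bounded. The weight $v$ is positive and continuous, $v(X)\|\tilde X\|^3$ is a bounded function of $X$, and $\|\psi\|\le1$.
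\end{assumption}

Let $\mathcal P$ be the set of distributions under which $X$ is not concentrated on a hyperplane. For $P\in\mathcal P$, the map $\theta\mapsto-E_P\psi(W;\theta)$ is the gradient of a strictly convex, coercive function. It therefore has a unique zero $\theta(P)$. If $Y$ follows a linear model with conditionally symmetric errors, $\theta(P)$ is the coefficient vector. Otherwise it is a regression functional in the sense of Buja et al.\ (2019). Its influence function is
\[
\IF(W)=J^{-1}\psi(W;\theta(P)),\qquad
J=E_P\{v(X)\chi'(Y-\tilde X^t\theta(P))\tilde X\tilde X^t\}.
\]
The \emph{cellwise influence function} $\IF^{(j)}(x)$ is the mean of $\IF(W)$ after cell $j$ has been set to $x$ (Alqallaf et al., 2009).

Fix a coordinate $l$ and a level $1-\alpha$, with $0<\alpha<1/4$. An interval is \emph{honest} if it contains $\theta_l(P)$ with probability at least $1-\alpha$ in every configuration \eqref{eq:model} with $P\in\mathcal P$.

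We set aside a pilot sample of $\lceil\sqrt n\rceil$ further rows. It may be used to choose a score for each column. It also supplies a unit vector $b$, the normalized $l$-th column of the plug-in estimate of $J^{-1}$ (any unit vector if that estimate is undefined). Choose $0<\tau<\alpha/(2d+4)$, and let $z_0$ solve $2\{1-\Phi(z_0)\}=\alpha-(2d+4)\tau$. Put
\begin{gather*}
\hat e=\sum_{j=1}^d\hat\eps_j(\delta),\qquad \Psi_n(\theta)=\frac1n\sum_{i=1}^n\psi(W_i;\theta),\\
\sigma_n^2(\theta)=\frac1n\sum_{i=1}^n\{b^t\psi(W_i;\theta)\}^2+(n\tau)^{-1/2},\qquad
\xi_n^2=\frac{32}n\log\frac{8(n+1)^d}\tau .
\end{gather*}
Let $\Theta_n$ be the set of all $\theta$ that satisfy the following three conditions:
\begin{enumerate}[label=(C\arabic*)]
\item $\|\Psi_n(\theta)\|\le2(\delta+\hat e)+(n\tau)^{-1/2}$;
\item $|b^t\Psi_n(\theta)|\le2(\delta+\hat e)+z_0\sigma_n(\theta)/\sqrt n+2/(n\tau^{3/2})$;
\item $\theta=\theta(P')$ for some configuration with clean law $P'\in\mathcal P$ whose observed law is within Kolmogorov distance $\xi_n$ of $Q_n$.
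\end{enumerate}
The interval $CI_n$ is the smallest closed interval that contains $\{\theta_l:\theta\in\Theta_n\}$. Condition (C3) is needed only for Theorem~\ref{thm:fixed}. All the other results also hold with just the explicit conditions (C1) and (C2).

\begin{theorem}\label{thm:honest}
The interval $CI_n$ is honest for every $n$ and every choice of scores.
\end{theorem}

\subsection{Models with dependent outlying values}

Alqallaf et al.\ (2009) allow the outlying values in a row to depend on each other. In the \emph{enlarged model}, these values have an arbitrary joint distribution. They remain independent of $W$ and of the replacement indicators, and we assume $\eps_j\le1/2$ for all $j$.

We first compute a crude bound. Let $\xi'=\delta+4\xi_n$. Let $\bar\eps_j$ be the minimum of $1/2$ and
\[
\inf\Big\{Q_n(w_j\notin A)+\xi'+\frac{Q_n(w_j\in A,\,w_k>t)+\xi'}{Q_n(w_k>t)-\xi'}\Big\},
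\]
where the infimum is over $k\ne j$, intervals $A=(a_1,a_2]$, and real $t$ for which the denominator is positive. We then treat the rows with a contaminated context as additional casewise outliers:
\[
\hat e^*=\sup\Big\{y:\ 0\le y\le\sum_j\bar\eps_j,\quad y\le\sum_j\hat\eps_j(\delta+y)\Big\}.
\]
Let $CI_n^*$ be the interval defined by (C1) and (C2) with $\hat e^*$ in place of $\hat e$.

\begin{theorem}\label{thm:honest2}
The interval $CI_n^*$ is honest over the enlarged model, for every $n$ and every choice of scores.
\end{theorem}

\section{Asymptotic properties of the intervals}\label{sec:asym}

In this section $d$ and $P$ are fixed, and so is $\tau$ unless stated otherwise. Constants may depend on these quantities, on $\alpha$ and on $\psi$. The length of an interval $I$ is written $|I|$.

We begin with fixed cellwise contamination, which may affect most rows. An honest interval must cover the $l$-th coordinate of each point of the identified set
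\[
\Theta^*=\{\theta(P'):P'\in\mathcal P,\ \mathcal T'P'=\mathcal TP\text{ for some cellwise contamination }\mathcal T'\}
\]
with probability at least $1-\alpha$. Theorem~\ref{thm:fixed} shows that our interval does not break down and that it approaches this limit.

\begin{theorem}\label{thm:fixed}
Suppose that $P$ has a density and that no column is independent of the others under $P$. Fix any rates $\eps_j<1$ and any distributions $H_j$. Then $\Theta^*$ is bounded. For each $c>0$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$, all of $\Theta_n$ lies within distance $c$ of $\Theta^*$ with probability tending to one, whatever the casewise contamination.
\end{theorem}

Next we consider the price of honesty when the data happen to be clean. For a general distribution, it is described by the moduli $\omega_j$ computed at $Q=P$.

\begin{theorem}\label{thm:general}
Let $\delta=0$ and $Q=P\in\mathcal P$. Suppose that all columns are pure and that $Y$ is not almost surely an affine function of $X$.
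\begin{enumerate}[(a)]
\item With the ideal scores, $|CI_n|=O_P\{n^{-1/2}+\sum_j\omega_j(1/n)\}$.
\item Suppose that $\|\IF^{(j)}\|$ is bounded away from zero on the support of column $j$. Then there is $c>0$ such that, for large $n$ and any honest intervals for the $d$ coefficients, the longest has length at least $c\{n^{-1/2}+\omega_j(1/n)\}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

For normal data the scores can be learned, and we obtain exact orders in the presence of casewise outliers as well. Normality is used only to evaluate the length. The intervals remain honest for all $P\in\mathcal P$.

\begin{assumption}\label{as:normal}
$P=N_d(\mu,\Sigma)$ with $\Sigma$ nonsingular, and $\rho=\min_jR_j^2>0$. Here $R_j^2=1-1/\{\Sigma_{jj}(\Sigma^{-1})_{jj}\}$ is the squared multiple correlation of column $j$ with the others, the response included.
\end{assumption}

\begin{assumption}\label{as:if}
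Some column $j$ with $R_j^2=\rho$ has $\IF_l^{(j)}(\mu_j)\ne0$.
\end{assumption}

Estimate $\mu$ and $\Sigma$ from the pilot sample, using medians, normalized interquartile ranges and the sine transform of Kendall's rank correlation. Let $\hat c_j$ be the resulting slope vector of column $j$ on its context, or zero if it is undefined. The \emph{corner score} is $\hat c_j^tu$ for $x\ge\hat\mu_j$, and $-\hat c_j^tu$ for $x<\hat\mu_j$. Thus $N(m)$ counts the high cells among the $m$ lowest predictions and the low cells among the $m$ highest predictions. With $\gamma=\rho/(1-\rho)$, put
\[
\Lambda(t)=t^\rho\{1+\log(1/t)\}^{\rho-1/2},\qquad
\Gamma(t)=t^\gamma\{1+\log(1/t)\}^{(\gamma-1)/2},
\]
and $\Lambda(0)=\Gamma(0)=0$. The following theorem is our main result.

\begin{theorem}\label{thm:normal}
Suppose that Assumption~\ref{as:normal} holds and that $\delta=\delta_n\to0$. Let $CI_n$ use the corner scores.
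\begin{enumerate}[(a)]
\item On clean data,
\[
|CI_n|=O_P\{n^{-1/2}+\delta+\Lambda(1/n)+\Gamma(\delta)\}.
\]
\item Along any sequence of contaminations of $P$ with $\delta'\le\delta$ and $e\to0$,
\[
|CI_n|=O_P\{n^{-1/2}+\Lambda(\delta+e+1/n)\}.
\]
\item Suppose also that Assumption~\ref{as:if} holds. There is $c>0$ with the following property for large $n$. On clean data, every honest interval has length at least $c$ times the rate in (a) with probability at least $1/4$. The same is true of the rate in (b), with $e=0$, under some casewise contamination of $P$ with $\delta'\le\delta$.
\item Let $\rho>1/2$, $\sqrt n\,\delta\to0$ and $\tau=1/\log n$. Let $\hat\theta=\theta(Q_n)$ and $ASV_l=E_P\IF_l^2$. On clean data, $CI_n$ is contained in
\[
\hat\theta_l\pm\big\{\Phi^{-1}(1-\alpha/2)\sqrt{ASV_l}+o_P(1)\big\}/\sqrt n .
\]
\end{enumerate}
\end{theorem}

If $\rho\ge1/2$, then $\Lambda(1/n)=O(n^{-1/2})$ and $\Gamma(\delta)=O(\delta)$. If $\rho<1/2$, then $\sqrt n\Lambda(1/n)\to\infty$, and $\Gamma(t)/t\to\infty$ as $t\to0$. This gives the threshold.

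\begin{corollary}\label{cor:threshold}
Suppose that Assumptions~\ref{as:normal} and~\ref{as:if} hold and that $\delta\to0$. Honest intervals of length $O_P(n^{-1/2}+\delta)$ on clean data exist if and only if $\rho\ge1/2$.
\end{corollary}

The order $n^{-1/2}+\delta$ is what casewise contamination alone would cost. Parts (b) and (c) show that the two mechanisms also interact. A fraction $\delta$ of casewise outliers, if actually present, can imitate cellwise contamination at the much larger rate $\Lambda(\delta)$.

\begin{remark}
Assumption~\ref{as:if} holds for at least one $l$ if the column in question is the response, or is a covariate that has a nonzero slope and is correlated with another covariate. After that cell is set to $\mu_j$, the residual is symmetric, given the untouched covariates, about a nonzero affine function $a^t\tilde X$ of them. The conditional mean of $\chi$ has the sign of $a^t\tilde X$. Hence $a^tJ\,\IF^{(j)}(\mu_j)>0$.
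\end{remark}

The lower bounds use contamination of a single column at a rate that tends to zero. They therefore apply to the enlarged model too, and they persist if the rates are known to be below any fixed positive constant. Above the threshold, the positive result also extends.

\begin{theorem}\label{thm:dependent}
Suppose that Assumption~\ref{as:normal} holds with $\rho>1/2$ and that $\delta\to0$. With the corner scores, $|CI_n^*|=O_P(n^{-1/2}+\delta)$ on clean data. Theorem~\ref{thm:normal}(d) also holds for $CI_n^*$.
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

Without a model for the clean data, the rate of casewise contamination cannot be bounded from the sample. The rate of independent cellwise contamination can be bounded, with an accuracy set by the dependence between the columns. For normal data, the bound is negligible against the sampling error once more than half of the variance of every variable is explained by the others.

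The results have limits. The outlying values must be independent of the clean row, so additive shifts are not covered. The lower bounds concern intervals that are honest for all clean distributions, and they need not hold if a linear model is imposed. We have not shown that the dependence on $e$ in Theorem~\ref{thm:normal}(b) is optimal, and we have not settled the case $\rho=1/2$ in the enlarged model. We give no algorithm for condition (C3). Finally, coverage holds in every dimension, but the results on interval length are for fixed $d$. Their extension to growing dimension remains open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adrover, J., Salibian-Barrera, M., Zamar, R., 2004. Globally robust inference for the location and simple linear regression models. J Statist Plann Inference 119, 353--375.
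\item Agostinelli, C., Leung, A., Yohai, V.~J., Zamar, R.~H., 2015. Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination. TEST 24, 441--461.
\item Alqallaf, F., Van Aelst, S., Yohai, V.~J., Zamar, R.~H., 2009. Propagation of outliers in multivariate data. Ann Statist 37, 311--331.
\item Blanchard, G., Lee, G., Scott, C., 2010. Semi-supervised novelty detection. J Mach Learn Res 11, 2973--3009.
\item Buja, A., Brown, L., Kuchibhotla, A.~K., Berk, R., George, E., Zhao, L., 2019. Models as approximations II: A model-free theory of parametric regression. Statist Sci 34, 545--565.
\item Centofanti, F., Hubert, M., Rousseeuw, P.~J., 2026. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
\item Devroye, L., Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.
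\item Donoho, D.~L., 1988. One-sided inference about functionals of a density. Ann Statist 16, 1390--1420.
\item Gervini, D., Yohai, V.~J., 2002. A class of robust and fully efficient regression estimators. Ann Statist 30, 583--616.
\item Hampel, F.~R., Ronchetti, E.~M., Rousseeuw, P.~J., Stahel, W.~A., 1986. Robust Statistics: The Approach Based on Influence Functions. Wiley, New York.
\item Henry, M., Kitamura, Y., Salani\'e, B., 2014. Partial identification of finite mixtures in econometric models. Quant Econ 5, 123--144.
\item Horowitz, J.~L., Manski, C.~F., 1995. Identification and robustness with contaminated and corrupted data. Econometrica 63, 281--302.
\item Huber, P.~J., 1968. Robust confidence limits. Z Wahrsch Verw Gebiete 10, 269--278.
\item Hubert, M., Raymaekers, J., Rousseeuw, P.~J., 2026. Cellwise outliers. arXiv:2604.14182.
\item Leung, A., Yohai, V.~J., Zamar, R.~H., 2017. Multivariate location and scatter matrix estimation under cellwise and casewise contamination. Comput Statist Data Anal 111, 59--76.
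\item Leung, A., Zhang, H., Zamar, R.~H., 2016. Robust regression estimation and inference in the presence of cellwise and casewise contamination. Comput Statist Data Anal 99, 1--11. arXiv:1509.02564.
\item Luo, Y., Gao, C., 2024. Adaptive robust confidence intervals. arXiv:2410.22647.
\item Makur, A., Singh, J., 2024. Doeblin coefficients and related measures. IEEE Trans Inform Theory 70, 4667--4692.
\item Meinshausen, N., Rice, J., 2006. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. Ann Statist 34, 373--393.
\item Olmstead, P.~S., Tukey, J.~W., 1947. A corner test for association. Ann Math Statist 18, 495--513.
\item Raymaekers, J., Rousseeuw, P.~J., 2026. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.
\item Scott, C., Blanchard, G., Handy, G., 2013. Classification with asymmetric label noise: Consistency and maximal denoising. Proc 26th Conference on Learning Theory, 489--511.
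\item Shevtsova, I., 2011. On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
\item Storey, J.~D., 2002. A direct approach to false discovery rates. J R Statist Soc B 64, 479--498.
\item Wang, Q., Chai, S., Gao, C., 2026. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\end{list}}

\newpage
\appendix
\section{Supplementary material: proofs of lemmas and theorems}

Let $S$ be a sum of independent indicators with mean $\bar s$. We use the Chernoff and Bernstein bounds
\begin{equation}\label{eq:tails}
\Pr(S\le k)\le\exp\Big\{-\frac{(\bar s-k)^2}{2\bar s}\Big\}\quad(k\le\bar s),\qquad
\Pr(S>2\bar s+2y)\le\exp(-y).
\end{equation}
The second bound gives $K\le2n\delta+2\log(1/\tau)$. The function $\nu$ is increasing, and $\nu(k)\le C\{k+\log(2/\tau)\}$ with a universal $C$.

\subsection{Proof of Theorem~\ref{thm:filter}}

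(a) Let $h=\eps_jH_j$. Let $O_n(A\times B)$ be the fraction of rows that lie in $A\times B$ and have an outlier in cell $j$. Its mean is $h(A)Q^-(B)$. By Hoeffding's inequality, with probability at least $1-6M\exp(-2n\eta^2)$, all of $Q_n(A\times B)$, $Q_n^-(B)$ and $O_n(A\times B)$ are within $\eta$ of their means. On this event $h(A)\le\hat h(A)$, because $h$ is a minorant. Therefore
\[
O_n(A\times B)\le\hat h(A)Q_n^-(B)+2\eta,
\]
and $\sum\varphi_{AB}O_n(A\times B)\le\lambda-\eta$. The fraction of retained outliers exceeds this sum by more than $\eta$ with probability at most $\exp(-2n\eta^2)$. The total error probability is at most $\tau$.

(c) Consider the configuration \eqref{eq:invert} with $h=h^*$, and let $g=d(h^*\otimes Q^-)/dQ$. Let $I_i$ indicate that cell $i$ is retained. Given the data and the randomization of the filter, the outlier indicators are independent with means $g(W_i)$. The level condition therefore gives $n^{-1}\sum I_ig(W_i)\le\lambda+o_P(1)$. This statement involves only the observed law $Q$. For any $c\ge0$ we have $I_i\le cI_ig(W_i)+\{1-cg(W_i)\}^+$, so
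\[
\frac1n\sum_iI_i\le c\lambda+Q\{(1-cg)^+\}+o_P(1).
\]
By the Neyman--Pearson lemma, the infimum over $c$ of the nonrandom part is $\kappa(Q,\lambda)$.

(b) By (a) and (c), only the lower bound remains. Write $\mathcal A_k$ and $\mathcal B_k$ for the partitions at stage $k$. For a union $A$ of sets of $\mathcal A_k$, put
\[
h_k(A)=\sum_{A'\in\mathcal A_k,\,A'\subset A}\ \min_{B\in\mathcal B_k,\,Q^-(B)>0}\frac{Q(A'\times B)}{Q^-(B)} .
\]
This decreases with $k$. Its limit $h_\infty$ is additive on the algebra generated by the partitions, and $h_\infty\le Q_j$. So $h_\infty$ extends to a measure. The inequality $h_\infty(A)Q^-(B)\le Q(A\times B)$ holds on the generating algebras. Hence $h_\infty$ is a minorant, and $h_\infty\le h^*$.

Extend $\hat h$ additively to unions of sets of $\mathcal A_n$. Every box of stage $n$ satisfies $\hat h(A')\{Q_n^-(B')-\eta\}\le Q_n(A'\times B')+\eta$. Summing over the boxes inside a fixed box $A\times B$ of stage $k$ gives
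\[
\hat h(A)\{Q_n^-(B)-M\eta\}\le Q_n(A\times B)+M\eta .
\]
Let $n\to\infty$ and then $k\to\infty$. It follows that $\hat h(A)\le h^*(A)+o_P(1)$ for each fixed $A$ in the algebra.

Now fix $c>0$. Shrink a nearly optimal $\varphi$ slightly and approximate it in $L^1(Q)$. Since $h^*\otimes Q^-\le Q$, we obtain a function $\varphi$ with values in $[0,1]$, constant on the boxes of some fixed stage, such that
\[
(h^*\otimes Q^-)(\varphi)<\lambda,\qquad Q(\varphi)>\kappa(Q,\lambda)-c .
\]
By the previous paragraph, $\varphi$ is feasible in Step 2 with probability tending to one. The maximum in Step 2 is then at least $Q_n(\varphi)$. The retained fraction differs from that maximum by $o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

We need two lemmas.

\begin{lemma}\label{lem:valid}
Suppose that the rows are i.i.d.\ and carry unobserved labels, each row being ``regular'' with probability at least $1-\delta$. Suppose that, given that a row is regular and given its context, the distribution of its cell dominates $\eps H$ for a fixed distribution $H$. Then $\Pr\{\eps>\hat\eps_j(\delta)\}\le2\tau$.
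\end{lemma}

\begin{proof}
With probability at least $1-\tau$ there are at most $K$ irregular rows. Condition on such a set of labels, on all contexts and on the tie-breakers. This fixes the sets $L_m(x)$. Let $N^\circ(m)\le N(m)$ count only regular rows. It is nondecreasing in $m$, and it is a sum of independent indicators with mean at least
\[
\eps\int\#\{\text{regular rows in }L_m(x)\}\,H(dx)\ge\eps(m-K).
\]
For $k\ge0$, let $m_k$ be the smallest $m\le n$ with $\eps(m-K)>\nu(k)$, if there is one. Since $\bar s\ge\nu(k)$ implies $(\bar s-k)^2\ge2\bar s\ell_k$, the first bound in \eqref{eq:tails} gives
\[
\Pr\{N^\circ(m_k)\le k\}\le\frac{\tau}{(k+1)(k+2)} .
\]
These probabilities sum to at most $\tau$. If $\eps>\hat\eps_j(\delta)$, then $\eps(m-K)>\nu(N^\circ(m))$ for some $m$. With $k=N^\circ(m)$ we have $m_k\le m$, and so $N^\circ(m_k)\le k$.
\end{proof}

The \emph{excess} of a measure $h$ is the mass of $(h\otimes Q^--Q)^+$.

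\begin{lemma}\label{lem:excess}
Let $t>0$.
\begin{enumerate}[(i)]
\item There is a measure $h\ll Q_j$ with mass $\omega_j(t)/2$ and excess at most $t$.
\item Any $h$ with $|h|<1$ and excess at most $t$ is a minorant of a distribution $Q'$ with $\TV(Q,Q')\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\omega=\omega_j(t)$ and $s=2t/\omega$. If $s\ge1$, take $h=\omega Q_j/2$, whose mass is at most $t$. Otherwise, $F(s)\le sf(s)$ gives $\omega\le f(s)+\omega/2$. Also $f(s)\le1/(1-s)$ by Markov's inequality. Let $h$ have density $\omega q_s/\{2f(s)\}\le q_s$ with respect to $Q_j$. For each $x$, this density exceeds $r(x,u)$ on a set of contexts of probability at most $s$. So the excess is at most $s|h|=t$.

(ii) Keep the context distribution $Q^-$, and set
\[
Q'(\cdot\mid u)=h+c(u)\{Q(\cdot\mid u)-h\}^+,
\]
where $c(u)$ makes the total mass one. The positive part has mass at least $1-|h|$, so $c(u)\le1$. Thus $Q'(\cdot\mid u)-Q(\cdot\mid u)\le\{h-Q(\cdot\mid u)\}^+$. Integrating over $u$ gives $\TV(Q,Q')\le t$.
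\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
(a) Apply Lemma~\ref{lem:valid}, calling a row regular if it is not a casewise outlier.

(b) Let $U\sim Q^-$, and let $V$ be uniform and independent of $U$. Let $\pi(x,u,y)$ be the probability that $(r(x,U),V)$ precedes $(r(x,u),y)$ in the lexicographic order. For $Q_j$-almost every $x$, the variable $\pi=\pi(x,U,V)$ is uniform, and $r(x,U)=q_\pi(x)<\infty$ almost surely. On the singular part of $Q$ we have $\pi=1$. Hence $\pi_i=\pi(x_i,u_i,V_i)$ satisfies $\Pr(\pi_i\le s)=F(s)$ for $s<1$. Since $F$ is convex, $F(0)=0$ and $F\le1$, we have $F(s)\le s$.

Given row $i$ and $V_i$, the number of rows that precede it in the ordering for $x_i$ is $\mathrm{Bin}(n-1,\pi_i)$. Fix $0<s<1$, and take $m=1+\lfloor(n-1)s/2\rfloor\ge ns/4$. By \eqref{eq:tails},
\[
EN(m)\le nF(s)+nE\exp\{-(n-1)\pi_1/8\}\le nF(s)+16 .
\]
The last step uses that $\pi_1$ is stochastically larger than a uniform variable. As $K=0$, we obtain
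\[
E\hat\eps_j(0)\le\frac{4C\{nF(s)+16+\log(2/\tau)\}}{ns}.
\]
Minimize over $s$ and use $\hat\eps_j(0)\le1$.

(c) Apply Lemma~\ref{lem:excess} with $t=1/(4n)$. By \eqref{eq:invert}, $Q'$ is the observed law of a configuration with $\eps_j=\omega_j(t)/2\ge\omega_j(1/n)/8$. Samples of size $n$ from $Q$ and $Q'$ are within total variation distance $nt=1/4$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:honest} and~\ref{thm:honest2}}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Condition on the pilot sample, and evaluate everything at $\theta=\theta(P)$. Since $\TV(P,Q)\le\delta+e$, we have $\|Q(\psi)\|\le2(\delta+e)$. By Theorem~\ref{thm:bound}(a), $e\le\hat e$ except with probability $2d\tau$.

By Chebyshev's inequality, $\|\Psi_n-Q(\psi)\|\le(n\tau)^{-1/2}$ except with probability $\tau$. This gives (C1).

For (C2), let $\sigma^2$ be the variance of $b^t\psi$ under $Q$. By Chebyshev's inequality again, $\sigma\le\sigma_n$ except with probability $\tau$. The third absolute central moment of $b^t\psi$ is at most $2\sigma^2$. The Berry--Esseen constant for i.i.d.\ summands is below $1/2$ (Shevtsova, 2011). Therefore, if $\sigma>0$,
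\[
\Pr\{|b^t\Psi_n-Q(b^t\psi)|>z_0\sigma/\sqrt n\}\le2\{1-\Phi(z_0)\}+\frac2{\sigma\sqrt n}.
\]
If $\sigma\ge2/(\tau\sqrt n)$, the last term is at most $\tau$. Otherwise Chebyshev's inequality bounds the deviation by $2/(n\tau^{3/2})$, except with probability $\tau$.

For (C3), the Vapnik--Chervonenkis inequality for orthants (Devroye et al., 1996, Theorem 12.5) states that the Kolmogorov distance between $Q_n$ and $Q$ exceeds $\xi$ with probability at most $8(n+1)^d\exp(-n\xi^2/32)$. For $\xi=\xi_n$ this equals $\tau$.

The error probabilities add up to $2\{1-\Phi(z_0)\}+(2d+4)\tau=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:honest2}]
Condition (C3) is no longer imposed. So it suffices to show that $e\le\hat e^*$ except with probability $(2d+1)\tau$.

Let $Q^\circ$ be the distribution before casewise contamination. Put $h_j=\eps_jH_j$ and $g_j=(1-\eps_j)P_j$, where $H_j$ and $P_j$ are marginal distributions. The rows in which exactly one of the cells $j$ and $k$ is replaced give
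\[
Q^\circ(w_j\in A,\,w_k\in B)\ge h_j(A)g_k(B)+g_j(A)h_k(B)\ge\min\{h_j(A),g_j(A)\}\,Q^\circ(w_k\in B).
\]
Since $\eps_j\le1/2$, the minimum is at least $\eps_j-Q^\circ(w_j\notin A)$. Except with probability $\tau$, $Q_n$ is within Kolmogorov distance $\xi_n$ of $Q$. Then $Q_n$ and $Q^\circ$ differ by at most $\xi'$ on the sets that define $\bar\eps_j$. Hence $\eps_j\le\bar\eps_j$ for all $j$.

For column $j$, call a row regular if it is not a casewise outlier and no cell of its context is replaced. Lemma~\ref{lem:valid} applies with $\delta+e$ in place of $\delta$. Thus $e\le\sum_j\hat\eps_j(\delta+e)$ except with probability $2d\tau$. On these events, $e$ belongs to the set that defines $\hat e^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

For a signed measure $R$, let $R_j$ and $R^{-j}$ be its marginals on column $j$ and on the other columns. Then $\mathcal T$ is the product of the commuting operators
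\[
T_jR=(1-\eps_j)R+\eps_jH_j\otimes R^{-j}.
\]
Since $(T_jR)^{-j}=R^{-j}$, the operator $T_j$ is injective when $\eps_j<1$. Put $Q^\circ=\mathcal TP$. A direct computation gives
\begin{equation}\label{eq:interaction}
Q^\circ-Q^\circ_j\otimes(Q^\circ)^{-j}=(1-\eps_j)\Big(\prod_{k\ne j}T_k\Big)(P-P_j\otimes P^{-j}).
\end{equation}
The right side is nonzero, so no column is independent of the others under $Q^\circ$.

Take any sequence $P^{(m)}\in\mathcal P$ and cellwise contaminations such that $Q^{(m)}=\mathcal T^{(m)}P^{(m)}\to Q^\circ$ in Kolmogorov distance. We claim that a subsequence of $\theta(P^{(m)})$ converges to a point of $\Theta^*$.

The measures $\eps_j^{(m)}H_j^{(m)}\le Q^{(m)}_j$ are tight. Along a subsequence they converge weakly to measures $\eps_j'H_j'$. If $\eps_j'=1$, column $j$ would be independent of the others under $Q^\circ$. So all $\eps_j'<1$, and $P^{(m)}\le CQ^{(m)}$ for large $m$. Along a further subsequence, $P^{(m)}$ converges weakly to a distribution $P'$ with $\mathcal T'P'=Q^\circ$. In particular $P'\ll Q^\circ$.

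Suppose that $P'$ is concentrated on a hyperplane whose equation involves covariate $j$. Let $N$ be the countable set of atoms of $H_j$. The distribution $Q^\circ$ is absolutely continuous with respect to $\bigotimes_k(\mathrm{Leb}+H_k)$. By Fubini's theorem, it gives no mass to the part of the hyperplane where $w_j\notin N$. Hence $P'(w_j\in N)=1$. Identity \eqref{eq:interaction} for $(P',\mathcal T')$ then shows that the left side vanishes on $\{w_j\notin N\}$. The same identity for $(P,\mathcal T)$ shows that it vanishes on $\{w_j\in N\}$, because $P$ has a density. This is a contradiction, so $P'\in\mathcal P$.

The functions $\theta\mapsto P^{(m)}(\psi(\cdot\,;\theta))$ are uniformly Lipschitz and converge pointwise, hence locally uniformly. They are negative gradients of convex functions, and the limiting convex function has the unique minimizer $\theta(P')$. Thus $\theta(P^{(m)})\to\theta(P')\in\Theta^*$, which proves the claim.

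Taking $Q^{(m)}=Q^\circ$ shows that $\Theta^*$ is bounded. The claim also gives, for each $c>0$, a number $\delta_0>0$ such that $\theta(P')$ is within $c$ of $\Theta^*$ whenever $\mathcal T'P'$ is within Kolmogorov distance $3\delta_0$ of $Q^\circ$. For the configurations in (C3), this distance is at most $2\delta+\xi_n+o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The next two lemmas are also used for Theorems~\ref{thm:normal} and~\ref{thm:dependent}. Fix $P\in\mathcal P$ and put $\theta_0=\theta(P)$.

\begin{lemma}\label{lem:length}
Suppose that $\delta+e\to0$ and $\hat e=o_P(1)$.
\begin{enumerate}[(i)]
\item For fixed $\tau$, $|CI_n|=O_P(n^{-1/2}+\delta+e+\hat e)$.
\item If the data are clean, $\tau=1/\log n$ and $\delta+\hat e=o_P(n^{-1/2})$, then the conclusion of Theorem~\ref{thm:normal}(d) holds.
\end{enumerate}
The same statements hold for $CI_n^*$, with $\hat e^*$ in place of $\hat e$.
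\end{lemma}

\begin{proof}
The matrix $J_n(\theta)=-\partial\Psi_n/\partial\theta$ is positive semidefinite. It is Lipschitz in $\theta$ with a fixed constant, and $J_n(\theta_0)=J+O_P(n^{-1/2}+\delta+e)$. So there is $c>0$ such that, with probability tending to one, $J_n\ge cI$ on the ball of radius $c$ about $\theta_0$. Integrating along rays gives, for all $\theta$,
\begin{equation}\label{eq:ray}
\|\Psi_n(\theta)-\Psi_n(\theta_0)\|\ge c\min(\|\theta-\theta_0\|,c).
\end{equation}
Since $\Psi_n(\theta_0)=O_P(n^{-1/2}+\delta+e)$, condition (C1) gives (i).

In case (ii), the same argument gives $\|\theta-\theta_0\|=O_P\{(\log n/n)^{1/2}\}$, uniformly over all $\theta$ that satisfy (C1). For these $\theta$,
\[
\Psi_n(\theta)=\Psi_n(\theta_0)-J(\theta-\theta_0)+O_P(\log n/n)=J(\hat\theta-\theta)+O_P(\log n/n).
\]
The second equality holds because $\hat\theta$ also satisfies (C1) and $\Psi_n(\hat\theta)=0$. Let $b_0$ be the $l$-th column of $J^{-1}$. Applying \eqref{eq:ray} to the pilot sample gives $b=b_0/\|b_0\|+O_P(n^{-1/4})$. Hence, uniformly,
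\[
\|b_0\|\,b^t\Psi_n(\theta)=\hat\theta_l-\theta_l+o_P(n^{-1/2}),\qquad
\|b_0\|\,\sigma_n(\theta)=\sqrt{ASV_l}+o_P(1).
\]
Now use (C2) and $z_0\to\Phi^{-1}(1-\alpha/2)$.
\end{proof}

\begin{lemma}\label{lem:lower}
\begin{enumerate}[(i)]
\item Suppose that two configurations have clean laws $P,P'\in\mathcal P$ and observed laws $Q,Q'$, and that the two $n$-samples are within total variation distance $1/4$. Then, under $Q$, every honest interval has length at least $|\theta_l(P')-\theta_l(P)|$ with probability at least $1/4$.
\item Let $h$ be a minorant, for column $j$, of a distribution $Q'$ with $\TV(Q',P)\le t$. Let $P'$ be obtained from $Q'$ by \eqref{eq:invert}. If $t+|h|$ is small enough, then $P'\in\mathcal P$ and
\[
\theta(P')-\theta_0=-h(\IF^{(j)})+O(t+|h|^2).
\]
\item Suppose that $E_P\IF_l^2>0$ and $\delta\to0$. For large $n$, on clean data, every honest interval has length at least $c(n^{-1/2}+\delta)$ with probability at least $1/4$.
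\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $Q$, the interval contains both values with probability at least $3/4-2\alpha$.

(ii) If $\TV(P',P)$ is small, the Jacobian of $P'(\psi)$ at $\theta_0$ is nonsingular, so $P'\in\mathcal P$. The argument for \eqref{eq:ray} gives $\|\theta(P')-\theta_0\|=O\{\TV(P',P)\}$. Taylor's formula then gives
\begin{equation}\label{eq:expansion}
\theta(P')-\theta_0=P'(\IF)+O\{\TV(P',P)^2\}.
\end{equation}
In our case $\TV(P',P)=O(t+|h|)$. Since $\IF$ is bounded and $P(\IF)=0$, we also have $(1-|h|)P'(\IF)=-h(\IF^{(j)})+O(t)$.

(iii) Let $dP'=(1+a\,\IF_l)\,dP$ for a small $a>0$. By \eqref{eq:expansion}, $\theta_l$ changes by $aE_P\IF_l^2+O(a^2)$. If $a=c/\sqrt n$ with $c$ small, the $\chi^2$ divergence $(1+a^2E_P\IF_l^2)^n-1$ between the samples is small, and (i) applies. If $a=\delta/\sup|\IF_l|$, then $(1-\delta)P'\le P$. So $P$ is a casewise contamination of $P'$, and (i) applies with equal observed laws.
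\end{proof}

The rates in our lower bounds change only by a constant factor when $n$ is doubled. So it does not matter whether a competing interval also uses the pilot rows.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Purity gives $\omega_j(1/n)\to0$. Part (a) follows from Theorem~\ref{thm:bound}(b) and Lemma~\ref{lem:length}(i).

For (b), the fit is not exact, so $E_P\IF_l^2>0$ for some $l$. By Lemma~\ref{lem:lower}(iii), we may therefore assume $\omega_j(1/n)\ge n^{-1/2}$. Take $h$ from Lemma~\ref{lem:excess}(i), with $t=1/(4n)$. The support of column $j$ is covered by $2d$ sets, on each of which one coordinate of $\IF^{(j)}$ has a constant sign and is bounded away from zero. Restrict $h$ to the set of largest mass. The restriction has mass of order $\omega_j(1/n)$ and excess at most $t$. Apply Lemma~\ref{lem:excess}(ii), and then parts (ii) and (i) of Lemma~\ref{lem:lower}. The remainder $O(t+|h|^2)$ is $o\{\omega_j(1/n)\}$.
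\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. The functions $\Gamma$ and $\Lambda$ are regularly varying at zero with positive index. For small arguments this gives $\Gamma(a+b)\asymp\Gamma(a)+\Gamma(b)$, and likewise for $\Lambda$. Substitution gives
\begin{equation}\label{eq:balance}
\Gamma\{t/\Lambda(t)\}\asymp\Lambda(t).
\end{equation}
If $s\asymp1-\Phi(z)$ with $z$ large, then $\exp(-z^2/2)\asymp sz$ and $z^2\asymp\log(1/s)$. Hence
\begin{equation}\label{eq:mills}
z^{-1}\exp(-\gamma z^2/2)\asymp\Gamma(s).
\end{equation}

Put $\iota=\delta'+e\to0$ and $\zeta=n^{-1/4}+\iota$. View the data as a clean sample in which $k_0$ rows have been altered, so that $Ek_0\le n\iota$. The pilot quantiles and rank correlations have errors $O_P(\zeta)$, and so do $\hat\mu_j$ and $\hat c_j$. It is therefore enough to work conditionally on a pilot sample whose errors are at most $C_0\zeta$, for an arbitrary fixed $C_0$.

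\begin{lemma}\label{lem:corner}
There are constants $C$ and $s_0>0$ with the following property for large $n$. Let $\max(4/n,\iota)\le s\le s_0$ and $y\ge1$. Outside an event of conditional probability at most $\exp(-y)+2\exp(-ns/8)$, if $k_0\le ns/4$, then
\[
\hat\eps_j(\bar\delta)\le C\Big\{\Gamma(s)+\frac{k_0+y+\log(2/\tau)}{ns}\Big\}
\]
for all $\bar\delta\ge0$ with $2n\bar\delta+2\log(1/\tau)\le ns/16$.
\end{lemma}

\begin{proof}
For a clean row, let $S$ be the standardized cell and $T$ the standardized value of $\hat c_j^tu$. They are jointly normal with correlation $R_j+O(\zeta)$. In these units, $\hat\mu_j$ becomes a number $\Delta=O(\zeta)$. Let $1-\Phi(z)=s$, and put $\gamma_j=R_j^2/(1-R_j^2)\ge\gamma$. Then
\[
\Pr(T\le-z,\ S\ge\Delta)\le s\big[1-\Phi\{\sqrt{\gamma_j}\,z\,(1-C\zeta)\}\big]\le Cs\Gamma(s).
\]
Here we used \eqref{eq:mills} and the fact that $\zeta z^2\le C\{n^{-1/4}\log n+\iota\log(1/\iota)\}$ is bounded. The same bound holds for the opposite corner $\{T\ge z,\ S<\Delta\}$.

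By \eqref{eq:tails}, outside an event of the stated probability, the clean sample has at most $C\{ns\Gamma(s)+y\}$ rows in these two corners, and it has at least $ns/2$ rows in each of $\{T\le-z\}$ and $\{T\ge z\}$. Take $m=\lfloor ns/4\rfloor\ge ns/8$. If $k_0\le ns/4$, each of the last two sets contains at least $m$ unaltered rows. So the $m$ lowest observed values of $T$ are at most $-z$, and the $m$ highest are at least $z$. Every row counted by $N(m)$ is then altered or lies in a corner, which gives
\[
N(m)\le k_0+C\{ns\Gamma(s)+y\}.
\]
Finally, $m-K\ge ns/16$ for the stated values of $\bar\delta$. Insert these bounds in \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(a) and (d). Here $k_0=\iota=0$. Put $t=\log(2/\tau)/n$ and $s=32\delta+t/\Lambda(t)$. Then $s\to0$ and $ns\to\infty$, and $\bar\delta=\delta$ is admissible in Lemma~\ref{lem:corner} for large $n$. Take $y$ to be a large constant. By \eqref{eq:balance},
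\[
\hat e=O_P\{\Gamma(\delta)+\Lambda(t)\}.
\]
For fixed $\tau$, Lemma~\ref{lem:length}(i) gives (a). Under the conditions of (d), this bound is $o_P(n^{-1/2})$, and Lemma~\ref{lem:length}(ii) applies.

(b) Put $t=\delta+e+1/n$ and $s=t/\Lambda(t)$. Then $s/t\to\infty$ and $k_0=O_P(nt)$. Lemma~\ref{lem:corner} and \eqref{eq:balance} give $\hat e=O_P\{\Lambda(t)\}$. Apply Lemma~\ref{lem:length}(i), noting that $t=o\{\Lambda(t)\}$.

(c) It suffices to obtain each term of the two rates separately. Lemma~\ref{lem:lower}(iii) gives $n^{-1/2}+\delta$.

Take $j$ from Assumption~\ref{as:if}, and standardize this column. Now let $T$ be its standardized best linear predictor. Given the context, the cell is $N(\sqrt\rho\,T,1-\rho)$. Let $z\ge1$. If $|x|\le1/z$ and $|T|\le z$, then $(x-\sqrt\rho\,T)^2\le\rho z^2+3$. So the conditional density at $x$ is at least $c_0\exp(-\gamma z^2/2)$, with $c_0>0$ depending only on $\rho$.

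Let $h_z$ be the measure with this constant density on $[-1/z,1/z]$. Put
\[
\eps_z=|h_z|,\qquad s_z=P(|T|>z),\qquad t_z=s_z\eps_z .
\]
As $z\to\infty$, \eqref{eq:mills} gives $\eps_z\asymp\Gamma(s_z)$. Moreover $t_z\asymp z^{-2}\exp\{-(1+\gamma)z^2/2\}$ and $\rho(1+\gamma)=\gamma$, so $\eps_z\asymp\Lambda(t_z)$. By Assumption~\ref{as:if} and the continuity of $\IF^{(j)}$, we have $|h_z(\IF_l^{(j)})|\asymp\eps_z$.

Consider first
\[
Q'=\frac{P+1\{|T|>z\}\,(h_z\otimes P^-)}{1+t_z}.
\]
Its conditional distributions are $P(\cdot\mid u)$ for $|T|\le z$, and $\{P(\cdot\mid u)+h_z\}/(1+\eps_z)$ for $|T|>z$. Thus $h_z/2$ is a minorant of $Q'$, and $\TV(Q',P)\le t_z=o(\eps_z)$. By Lemma~\ref{lem:lower}(ii), $Q'$ is a cellwise contamination of a distribution $P'$ with
\[
|\theta_l(P')-\theta_l(P)|\asymp\Lambda(t_z).
\]
If we choose $z$ with $t_z=1/(4n)$, Lemma~\ref{lem:lower}(i) gives the term $\Lambda(1/n)$ on clean data. If $\delta>0$ and we choose $t_z=\delta$, then $Q'$ is also a casewise contamination of $P$ with $\delta'\le\delta$. Lemma~\ref{lem:lower}(i) then gives the term $\Lambda(\delta)$ under $Q'$. Since $\Lambda(\delta+1/n)\asymp\Lambda(\delta)+\Lambda(1/n)$, this proves the assertion about (b).

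It remains to obtain $\Gamma(\delta)$ on clean data. If $\rho\ge1/2$, this term is $O(\delta)$. If $\rho<1/2$ and $\delta>0$, choose $s_z=\delta$ and let $Q''=P(\cdot\mid|T|\le z)$. Then $h_z$ is a minorant of $Q''$, and $\TV(Q'',P)=\delta=o(\eps_z)$. So $Q''$ is a cellwise contamination of a distribution $P''$ with $|\theta_l(P'')-\theta_l(P)|\asymp\Gamma(\delta)$. Moreover,
\[
P=(1-\delta)Q''+\delta\,P(\cdot\mid|T|>z).
\]
Hence $P$ is the observed law of a configuration with clean law $P''$, and Lemma~\ref{lem:lower}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dependent}}

Each column $j$ is correlated with some column $k$. So $P(w_j\in A\mid w_k>t)\to0$ as $t\to\infty$ for every bounded $A$. Since $\xi'\to0$, it follows that $\sum_j\bar\eps_j=o_P(1)$.

Apply Lemma~\ref{lem:corner}, with $k_0=0$ and $y=\log n$, to all columns and all powers of two $s\in[n^{-1/2},s_0]$. The total exceptional probability tends to zero. Given $0\le a\le\sum_j\bar\eps_j$, let $s$ be the smallest power of two above $32(\delta+a)+n^{-1/2}\log^2n$. Then $\bar\delta=\delta+a$ is admissible, both for fixed $\tau$ and for $\tau=1/\log n$. Simultaneously for all such $a$, we obtain
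\[
\sum_j\hat\eps_j(\delta+a)\le C\Big\{\Gamma(\delta+a)+\Gamma(n^{-1/2}\log^2n)+\frac1{\sqrt n\log n}\Big\}.
\]
Because $\gamma>1$, the right side is $(\delta+a)\,o_P(1)+o(n^{-1/2})$, uniformly in $a$. Every $a$ in the set that defines $\hat e^*$ is at most the left side. Therefore $\hat e^*=o_P(\delta+n^{-1/2})$, and both assertions follow from Lemma~\ref{lem:length}. \qed

\end{document}
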